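\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problemStatement}{Problem Statement}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}_{con}}
\newcommand{\VG}{\mathcal{V}^{\mathcal{G}}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{A Short Proof of a Corrected Guaranteed Velocity Theorem on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control-affine system that is known at one state, and elsewhere only through Lipschitz bounds, can still be certified to attain certain velocities. Shafa and Ornik stated a formula for a ball of such velocities on a complete Riemannian manifold. Their setting requires the drift and input fields to stay, in prescribed bases, within the initial range of the input matrix. We show that the formula as printed is false, already in dimension one. Under the same assumptions, we prove the theorem with its two connection terms replaced by the computable transport error that they were meant to bound. The proof consists of a triangle inequality and one separating hyperplane. It returns the printed radius whenever those terms do bound the error, in particular in Euclidean space and for bi-invariant metrics written in invariant orthonormal frames. In our counterexample the corrected radius is exact.
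\end{abstract}

\section{Introduction}

After a failure, a system may have to choose a new target before it can identify a new model. A safe choice is a state reachable under every model that fits the available information. Such states can be found by following velocities that all of those models can produce. These velocities form the \textit{guaranteed velocity set} (GVS).

Ornik \cite{O} found a ball inside the GVS of a fully actuated system on $\mathbb{R}^n$. Shafa and Ornik extended the result to a class of underactuated systems \cite{SO1}, and then stated a version for complete Riemannian manifolds \cite[Theorem 1]{SO2}. That last theorem is our subject. All three arguments invert the unknown input matrix and control its singular values by Weyl's inequality and the Eckart--Young--Mirsky theorem. Underactuation adds a lemma on preservation of rank and, in \cite{SO1}, a limiting argument for radius zero. The manifold argument further adds comparisons among several matrix norms. Later work on control synthesis \cite{SMO} builds on the Euclidean theorem.

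The contribution of this paper is a proof that needs none of these steps. One qualification is unavoidable: \textit{Theorem 1 of \cite{SO2} is false as printed, and what we prove is a corrected form of it.} The correction adds no assumption. It replaces two terms of the radius by the quantity they were intended to estimate. Whenever the two transport estimates asserted in \cite{SO2} are true, our ball contains the printed one.

Our approach is to test the unknown velocity set in one direction at a time. That set is convex, so a velocity outside it is cut off by a hyperplane. The \textit{known} dynamics supply a control that pushes in the normal direction, and the same control carries the unknown system across the hyperplane. No unknown matrix is inverted.

The underlying convexity principle is classical. It is the cancellation law of R{\aa}dstr\"om \cite{R}, viewed through support functions as in \cite{H}. A version for linear maps is due to Pt\'ak; see \cite[Theorem A]{K}. We prove the instance we need directly. The observation that the velocity set moves in a Lipschitz manner already motivates \cite{O}, and \cite{EPO} obtains inner approximations of reachable sets by shrinking nominal ones. What we add is the use of cancellation in place of matrix perturbation theory, along with the correction and the counterexample.

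The paper is arranged as follows. Section 2 fixes the setting and recalls the printed statement. Section 3 states the corrected theorem and compares the two radii. Section 4 passes to reachable states, and Section 5 gives the counterexample. The main proof is in Appendix~\ref{app:main}.

\textbf{Notation:} $\|\cdot\|$: the Euclidean norm or the induced matrix norm; $N^T$, $N^\dagger$, $\mathrm{Im}(N)$: the transpose, Moore--Penrose pseudoinverse and range of $N$; $\B^n(z;r)$: the closed Euclidean ball with center $z$ and radius $r$, empty if $r<0$; $|\cdot|_{h_x}$: the Riemannian norm on $T_xM$; $d(\cdot,\cdot)$: the Riemannian distance; $\nabla$: the Levi-Civita connection.

\section{Problem Statement}

Let $(M^n,h)$ be a known complete, connected Riemannian manifold, and let $f,g_1,\dots,g_m$ be unknown smooth vector fields on it. With $G=[g_1\ \cdots\ g_m]$, the system is
\begin{equation}\label{sys}
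\dot x=f(x)+G(x)u,\qquad x(0)=x_0,\qquad u\in\U=\B^m(0;1).
\end{equation}
Each tangent space has a prescribed basis $e_1,\dots,e_n$, such as the coordinate basis of a chart, and we identify tangent vectors with their components. The flat transport of \cite{SO2} preserves components, so it disappears from the notation. The following assumptions are those of \cite{SO2}.

\begin{assumption}\label{A1}
In the prescribed bases, $f(x)=Rr(x)$ and $G(x)=RQ(x)$, where $R\in\mathbb{R}^{n\times m}$ is constant and $Q(x_0)\in\mathbb{R}^{m\times m}$ is invertible.
\end{assumption}

\begin{assumption}\label{A2}
We are given $f_0=f(x_0)$, $G_0=G(x_0)$, and Riemannian Lipschitz bounds $L_f,L_{g_1},\dots,L_{g_m}$ for the fields.
\end{assumption}

Let $\D$ be the set of all pairs $(f,G)$ that fit these assumptions and data. As is implicit in \cite{SO2}, $G_0\neq0$. We put
\[
W=\mathrm{Im}(G_0)=\mathrm{Im}(R),\qquad \sigma=\|G_0^\dagger\|^{-1}.
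\]
Assumption~\ref{A1} will be used only through the inclusion $f(x)+G(x)\U\subseteq W$.

\subsection{Preliminaries}

Let $H_x$ be the matrix of the metric, so that $|w|_{h_x}^2=w^TH_xw$. Its eigenvalues lie between $\|H_x^{-1}\|^{-1}$ and $\|H_x\|$, whence
\begin{equation}\label{norms}
\|w\|\le\|H_x^{-1}\|^{1/2}|w|_{h_x},\qquad |w|_{h_x}\le\|H_x\|^{1/2}\|w\|.
\end{equation}
For $x\in M$, write $d=d(x_0,x)$ and fix a minimizing geodesic $\gamma:[0,1]\to M$ from $x_0$ to $x$. Let $\tau$ be the matrix of Levi-Civita parallel transport along $\gamma$. If the bases form a smooth frame near $\gamma$, we define $\Gamma_{ij}^k$ by $\nabla_{e_i}e_j=\sum_k\Gamma_{ij}^ke_k$, and the matrix $A(t)$ by
\[
(A(t)w)^k=\sum_{i,j}\dot\gamma^i(t)\,\Gamma_{ij}^k(\gamma(t))\,w^j .
\]

\subsection{Lipschitz Bounds}

A field has Riemannian Lipschitz bound $L$ if, along every $\mathcal{C}^1$ path, its final value differs from the parallel transport of its initial value by at most $L$ times the length of the path. Consequently, for a known constant $\ell$, all $(f,G)\in\D$ and $u\in\U$ satisfy
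\begin{equation}\label{lip}
|f(x)-\tau f_0|_{h_x}\le L_f\,d,\qquad |(G(x)-\tau G_0)u|_{h_x}\le\ell\,d .
\end{equation}
Indeed, the second norm is at most $\sum_l|u_l|L_{g_l}d$, so $\ell=(\sum_lL_{g_l}^2)^{1/2}$ always works by the Cauchy--Schwarz inequality. Minimality of $\gamma$ plays no role beyond \eqref{lip}.

In \cite{SO2} the second bound is expressed by a constant $L_G$. The matrix $G(x)-\tau G_0$, padded with zero columns, has operator norm at most $L_Gd$ with respect to $|\cdot|_{h_x}$. By \eqref{norms}, this gives \eqref{lip} with
\begin{equation}\label{ell}
\ell=\|H_x\|^{1/2}L_G .
\end{equation}
For $m>n$ that operator norm is not defined in \cite{SO2}, and we take \eqref{lip}--\eqref{ell} as the meaning of $L_G$. The explicit value $L_G=n\|H_x^{-1}\|\|H_x\|^{1/2}\max_lL_{g_l}$ proposed there can be checked directly for all $m\le n^2$, since then $\|H_x\|^{1/2}L_G\ge n\max_lL_{g_l}\ge(\sum_lL_{g_l}^2)^{1/2}$.

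\subsection{Guaranteed Sets}

\begin{definition}[Guaranteed velocity and reachable sets]
The GVS at $x$ is
\[
\VG_x=\bigcap_{(f,G)\in\D}\bigl(f(x)+G(x)\U\bigr).
\]
The guaranteed reachable set $\mathcal{R}^{\mathcal{G}}(T,x_0)$ consists of the states that \eqref{sys} can reach within time $T$ for every $(f,G)\in\D$.
\end{definition}

With $\kappa=(\|H_x^{-1}\|\|H_x\|)^{1/2}$, Theorem 1 of \cite{SO2} asserts that
\begin{equation}\label{printed}
\B^n(f_0;\alpha)\cap W\subseteq\VG_x,\qquad \alpha=\sigma-a-b-cd,
\end{equation}
where
\[
a=\kappa\|H_x\|^{1/2}\|AG_0\|,\qquad b=\kappa\|Af_0\|,\qquad c=\kappa\bigl(L_G+\|H_x\|^{-1/2}L_f\bigr).
\]
Its hypothesis on the distance amounts to $\alpha\ge0$. The appendix of \cite{SO2} evaluates the connection coefficients at $x$, so we read $A=A(1)$. Section~\ref{sec:ex} shows that \eqref{printed} can fail at whichever point of $\gamma$ they are evaluated.

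\begin{problemStatement}
Under Assumptions~\ref{A1} and~\ref{A2}, repair the radius in \eqref{printed} and prove the resulting inclusion directly.
\end{problemStatement}

\section{Guaranteed Velocity Set}

The ball in \eqref{printed} is positioned by flat transport, whereas the Lipschitz bounds refer to $\tau$. We measure the disagreement on the initial velocities by the \textit{transport error}
\begin{equation}\label{delta}
\delta=\max_{u\in\U}\|(I-\tau)(f_0+G_0u)\|\ \le\ \|(I-\tau)f_0\|+\|(I-\tau)G_0\| .
\end{equation}
It depends only on the known geometry and on $f_0,G_0$. The following standard estimate relates it to the connection coefficients. It serves only the corollaries and is not used for the theorem.

\begin{lemma}\label{lem}
If the bases form a smooth frame near $\gamma$, then for every $w\in\mathbb{R}^n$,
\[
\|(I-\tau)w\|\le\|H_x^{-1}\|^{1/2}\int_0^1\|H_{\gamma(t)}\|^{1/2}\|A(t)w\|\,dt .
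\]
\end{lemma}

We can now state the main result, which holds for all $m$ and $n$ and every nonzero rank of $G_0$.

\begin{theorem}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $x\in M$, and let $\ell$ be as in \eqref{lip}. Set
\begin{equation}\label{rho}
\rho(x)=\sigma-\delta-\|H_x^{-1}\|^{1/2}(L_f+\ell)\,d .
\end{equation}
Then $\B^n(f_0;\rho(x))\cap W\subseteq\VG_x$.
\end{theorem}

\begin{remark}
In Euclidean space with the standard basis, $H_x=\tau=I$, and \eqref{ell} gives $\rho(x)=\sigma-(L_f+L_G)\|x-x_0\|$. The proof in Appendix~\ref{app:main} therefore also proves \cite[Theorem 1]{O} and \cite[Theorem 1 and Corollary 1]{SO1}.
\end{remark}

With the choice \eqref{ell}, the last term of \eqref{rho} is exactly $cd$. Thus
\begin{equation}\label{compare}
\rho(x)=\sigma-\delta-cd=\alpha+(a+b-\delta),
\end{equation}
and the only change to the printed theorem is that $\delta$ replaces $a+b$. Inserting Lemma~\ref{lem} into \eqref{delta} gives a corrected radius in the original style.

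\begin{corollary}\label{cor1}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let the bases form a smooth frame near $\gamma$. Then \eqref{printed} is true once $a+b$ is replaced by
\[
\|H_x^{-1}\|^{1/2}\int_0^1\|H_{\gamma(t)}\|^{1/2}\bigl(\|A(t)G_0\|+\|A(t)f_0\|\bigr)\,dt .
\]
\end{corollary}

We next record when no replacement is needed.

\begin{corollary}\label{cor2}
Under Assumptions~\ref{A1} and~\ref{A2}, inclusion \eqref{printed} holds with its printed radius whenever $\delta\le a+b$. This is so in each of the following cases:
\begin{enumerate}
\item[(i)] $\|(I-\tau)G_0\|\le a$ and $\|(I-\tau)f_0\|\le b$;
\item[(ii)] $\|H_x\|\ge1$, and the symbol $A$ in $a$ and $b$ is interpreted as $I-\tau$;
\item[(iii)] $\|H_x\|\ge1$, the frame is smooth near $\gamma$, and $H_{\gamma(t)}$ and $A(t)$ do not depend on $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{main} and \eqref{compare}, and case (i) from \eqref{delta}. Case (ii) reduces to (i) because $\kappa\ge1$. So does case (iii), where Lemma~\ref{lem} reads $\|(I-\tau)w\|\le\kappa\|Aw\|$.
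\end{proof}

\begin{remark}
The inequalities in (i) are the two transport estimates on which the appendix of \cite{SO2} rests. Hence Theorem~\ref{main} covers every instance in which that argument is valid. Their derivation there has two gaps, both originating in the proof of Lemma 4. First, the difference of two transports along all of $\gamma$ is equated in norm with the difference of two covariant derivatives at one point. Second, a norm comparison for vectors is applied to a matrix, which produces the factor $\|H_x\|^{1/2}$ in $a$.
\end{remark}

\begin{remark}
Case (iii) includes a Lie group with a bi-invariant metric, when the prescribed bases form an invariant orthonormal frame. There $H_x=I$, the $\Gamma_{ij}^k$ are constant, and geodesics are translates of one-parameter subgroups, so the $\dot\gamma^i$ are constant too. This applies to $SO(3)$. The computation on $SO(3)$ in \cite{SO2} uses the metric in Euler angles, and we make no claim about it.
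\end{remark}

\section{Reachable Set}

As in \cite{O,SO1,SO2}, guaranteed velocities integrate to guaranteed states.

\begin{theorem}\label{reach}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Suppose that $\phi:[0,T]\to M$ is absolutely continuous, $\phi(0)=x_0$, and $\dot\phi(t)\in\B^n(f_0;\rho(\phi(t)))\cap W$ for almost every $t$. Then $\phi([0,T])\subseteq\mathcal{R}^{\mathcal{G}}(T,x_0)$.
\end{theorem}

\begin{proof}
Fix $(f,G)\in\D$. By Theorem~\ref{main}, for almost every $t$ the equation $\dot\phi=f(\phi)+G(\phi)u$ has a solution in $\U$. Its solution of least norm therefore lies in $\U$. In any chart that solution equals $G(\phi)^\dagger(\dot\phi-f(\phi))$, so it is measurable in $t$. Thus $\phi$ is an admissible trajectory of \eqref{sys}.
\end{proof}

\section{Examples}\label{sec:ex}

One family of metrics shows that each of the two gaps matters and that \eqref{rho} can be exact. Let $M=\mathbb{R}$ with coordinate $y$, let $\varepsilon>0$, and set
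\[
q(y)=2-\cos y,\qquad H_y=\varepsilon^2q(y)^2 .
\]
The arc length $s(y)=\varepsilon(2y-\sin y)$ is an isometry onto the Euclidean line. Hence this analytic metric is complete, and $E=1/(\varepsilon q)$ is a parallel unit field. Take
\[
m=1,\quad R=1,\quad x_0=0,\quad f_0=0,\quad G_0=1,\quad L_f=L_{g_1}=L=1/100 .
\]
Both fields of the system
\begin{equation}\label{ex}
\dot y=u/q(y)
\end{equation}
are parallel, so it belongs to $\D$. It follows that $\VG_\pi\subseteq[-1/3,1/3]$.

For $x\in[0,\pi]$ we have $\sigma=\kappa=1$, $b=0$, $d=s(x)\le2\pi\varepsilon$, and
\[
\tau=\frac1{q(x)},\qquad L_G=\frac{L}{\varepsilon q(x)},\qquad c=\frac{2L}{\varepsilon q(x)},\qquad A(t)=\frac{\dot\gamma(t)\sin\gamma(t)}{q(\gamma(t))}.
\]
Since $|\dot\gamma|=d/(\varepsilon q(\gamma))\le2\pi$, we also have $|A(t)|\le2\pi$.

\subsection{Failure of the Endpoint Evaluation}

Let $\varepsilon=1$, so that $H_y\ge1$ everywhere, and let $x=\pi$. Then $A(0)=A(1)=0$, so $a=0$ and $\alpha=1-\pi/75>1/3$. Thus \eqref{printed} is false, and it remains false with any other power of $\|H_x\|$ in $a$.

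\subsection{Failure of the Metric Factor}

Let $\varepsilon=1/100$. Take $A$ to be $A(t)$ for any $t$, or its average, or even $I-\tau$. In each case $|A|\le2\pi$. For every $x\in[0,\pi]$ we get $a\le6\pi/100$ and $cd\le4\pi/100$, so
\[
\alpha\ge1-\pi/10>2/3 .
\]
Again \eqref{printed} fails at $x=\pi$. The reachability statement \cite[Theorem 2]{SO2} fails with it. Its auxiliary system $\dot x=\alpha u$ can reach $\pi$ at time $3\pi/2$, whereas \eqref{ex} needs time at least $\int_0^\pi q(y)\,dy=2\pi$.

\subsection{Exactness of the Corrected Radius}

For any $\varepsilon$, at $x=\pi$ and with $\ell=L$, we have $\delta=2/3$ and $\rho=1/3-\pi/75$. The two systems
\[
f=\pm LsE,\qquad G=(\varepsilon-Ls)E
\]
belong to $\D$. At $\pi$ they have $f=\pm\pi/150$ and $G=1/3-\pi/150$, so their velocity sets intersect in $[-\rho,\rho]$. Together with Theorem~\ref{main}, this gives $\VG_\pi=[-\rho,\rho]$.

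\section{Conclusion and Future Work}

Under the assumptions of \cite{SO2}, a ball of guaranteed velocities follows from convexity and the known input matrix, with no perturbation theory for the unknown one. The radius must account for the transport error along the whole geodesic. The printed radius is valid whenever its connection terms dominate that error, and can fail otherwise. Since $\rho$ depends on the prescribed bases, a natural next question is which frame compatible with Assumption~\ref{A1} certifies the largest reachable set.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem}}

\begin{proof}
Let $\tau_t$ be parallel transport along $\gamma$ from $\gamma(t)$ to $x$, so that $\tau_0=\tau$ and $\tau_1=I$. The field with constant components $w$ has covariant derivative $A(t)w$ along $\gamma$. Hence $\frac{d}{dt}(\tau_tw)=\tau_tA(t)w$, and
\[
(I-\tau)w=\int_0^1\tau_tA(t)w\,dt .
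\]
Each $\tau_t$ is an isometry, so $|(I-\tau)w|_{h_x}\le\int_0^1|A(t)w|_{h_{\gamma(t)}}\,dt$. Now apply \eqref{norms} at $x$ and at $\gamma(t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{app:main}

\begin{proof}
Fix $(f,G)\in\D$ and write $\rho=\rho(x)$. For $u\in\U$, the triangle inequality through the point $\tau(f_0+G_0u)$, together with \eqref{norms}, \eqref{lip} and the definition of $\delta$, gives
\begin{equation}\label{close}
\bigl\|(f(x)+G(x)u)-(f_0+G_0u)\bigr\|\le\|H_x^{-1}\|^{1/2}(L_f+\ell)\,d+\delta=\sigma-\rho .
\end{equation}

Suppose that some $v\in\B^n(f_0;\rho)\cap W$ lies outside $K=f(x)+G(x)\U$. Since $K$ is a compact convex subset of $W$, there is a unit vector $p\in W$ with $p^Tk<p^Tv$ for all $k\in K$, namely the direction to $v$ from its nearest point in $K$.

Take $u=\sigma G_0^\dagger p$. Then $\|u\|\le1$ by the definition of $\sigma$, and $G_0u=\sigma p$ because $p\in\mathrm{Im}(G_0)$. By \eqref{close}, the point $k=f(x)+G(x)u$ of $K$ satisfies
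\[
p^Tk\ \ge\ p^T(f_0+\sigma p)-(\sigma-\rho)\ =\ p^Tf_0+\rho\ \ge\ p^Tv,
\]
a contradiction. Hence $\B^n(f_0;\rho)\cap W\subseteq f(x)+G(x)\U$ for every $(f,G)\in\D$.
\end{proof}

\end{document}
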